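# Dynamic Assortment Selection and Pricing with Noisy Thresholds: The Cost of Hidden Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the censored multinomial logit (C-MNL) model, in which buyers discard products priced above a private threshold and choose among the rest, while the seller sees only the purchase. When thresholds carry noise of size $c$, the existing regret bound contains a linear term $cT$. We determine the minimax regret exponents of this problem. For independent noise with a known law, the minimax regret in fixed dimension and assortment size is $\tilde\Theta(c^{2/7}T^{4/7})$ once $c\ge T^{-1/4}$. It falls to $\tilde O(\sqrt T)$ if the seller sees which products were discarded. Hidden censoring therefore has a polynomial cost, even in a fully parametric model. For fixed $c$, the minimax regret is $\tilde\Theta(T^{2/3})$ when the law is unknown, and $\Theta(T)$ when the noise may also be dependent across products. The upper bounds allow adversarial features and noise laws with atoms, and do not depend on the number of products.

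## 1 Introduction

Buyers often rule out expensive products before comparing the others. A seller who observes no sale cannot tell whether a product was ruled out or was considered and rejected. Kim and Oh (2025) captured this with the C-MNL model. For thresholds that are exact linear functions of the features, they gave a regret bound of $\tilde O(d^{3/2}\sqrt{T/\kappa})$, where $\kappa$ measures the curvature of the logit model. Their policy prices below a lower confidence bound, so that censoring is avoided.

Thresholds, however, vary among buyers with the same features. For noise in $[-c,c]$, Kim and Oh lower every price by a further $c$ and pay $cT$ in regret. To do better, the seller must accept some censoring and learn from the ambiguous feedback it produces. This raises two questions. Is learning possible at a fixed noise level? If so, what does the ambiguity cost? The table gives our answers for fixed noise level, dimension and assortment size.

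| Threshold noise | Censoring | Minimax regret | Theorems |
|---|---|---|---|
| i.i.d., known law | observed | $\tilde O(\sqrt T)$ | 2 |
| i.i.d., known law | hidden | $\tilde\Theta(T^{4/7})$ | 1, 4 |
| i.i.d., unknown law | hidden | $\tilde\Theta(T^{2/3})$ | 3, 4 |
| dependent, unknown law | hidden | $\Theta(T)$ | 5 |

The exponent $4/7$ arises as follows. Raising both the valuation and the price sensitivity can leave demand at the best price unchanged. Locating the valuation to accuracy $\delta$ therefore costs regret $\delta^{-2}$. The remaining window contains $\delta/\epsilon$ candidate prices, one of which may earn an extra $\epsilon$, and testing each takes $\epsilon^{-2}$ rounds. Solving $\delta^{-2}=\epsilon T$ and $\delta/\epsilon^3=T$ gives $\epsilon T=T^{4/7}$.

**Summary of Our Contributions.**

- For every known noise law, we obtain regret $\tilde O\big(d^{3/2}K(\sqrt T+c^{2/7}T^{4/7})\big)$ and prove a matching $\Omega(c^{2/7}T^{4/7})$ lower bound. Thus $\tilde O(\sqrt T)$ regret is attainable up to noise of order $T^{-1/4}$, and not polynomially beyond it.
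- We show that hidden censoring is the cause. Revealing it restores $\tilde O(\sqrt T)$ regret for every known law. Hiding it forces the exponent $4/7$ even for one product, two parameters and one fixed law.
- For unknown laws, we obtain the optimal exponent $2/3$ without smoothness assumptions. Without independence, we show that the term $cT$ is unavoidable.

## 2 Related Work

**Assortment Selection and Pricing.** Regret of order $\sqrt T$ is known for pricing under the uncensored MNL model (Perivier and Goyal, 2022; Erginbas et al., 2025; see also Zhang et al., 2026). Logit models with latent random constraints go back at least to Swait and Ben-Akiva (1987), and Abaluck and Adams-Prassl (2021) study identification with latent consideration. To our knowledge, the only regret bound for noisy C-MNL is that of Kim and Oh (2025).

**Single-Product Pricing.** Regular parametric demand has minimax regret $\sqrt T$ (Broder and Rusmevichientong, 2012). The same exponent holds for contextual pricing with unknown elasticity and known, smooth, log-concave noise (Xu and Wang, 2023). With unknown noise the exponent is $2/3$ (Kleinberg and Leighton, 2003). This rate is attained for Lipschitz laws by Tullii et al. (2024), and for arbitrary bounded laws with stochastic features by Xu and Wang (2026). These models have no separate preference stage and no substitution between products.

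**Techniques.** Our main lower bound combines the uninformative prices of Broder and Rusmevichientong with bumps in the style of Kleinberg and Leighton. Theorem 5 adapts the needle-in-a-haystack idea of Cesa-Bianchi et al. (2021). Our algorithms explore when a valuation is uncertain, as in Tullii et al. They use inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) and confidence sets built from online predictions (Abbasi-Yadkori et al., 2012). Algorithm 2 uses the one-step price redirection of Xu and Wang (2026).

## 3 Problem Statement

There are $N$ arms (products). At time $t\in[T]$, the agent observes features $x_{i,t},w_{i,t}\in\mathbb R^d$ for every arm. These may depend arbitrarily on the past. The agent offers a set $S_t$ of at most $K$ arms at prices $p_{i,t}\ge0$. We allow $N<K$.

For $\theta=[\theta_v;\theta_\alpha]$, the valuation and price sensitivity are $v_{i,t}(\theta)=x_{i,t}^\top\theta_v$ and $\alpha_{i,t}(\theta)=w_{i,t}^\top\theta_\alpha$. We omit the argument when it is the unknown true parameter $\theta^*$, and omit $t$ when it is clear.

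**Definition 1** (Noisy C-MNL; Kim and Oh, 2025, Section 6). A fresh vector $\zeta\in[-c,c]^N$ is drawn from a fixed law, independently of the past, the features and the offer. Arm $i\in S_t$ is *active* if $p_i\le(v_i+\zeta_i)^+$. With $\chi_i$ the indicator of this event, the user buys arm $i$ with probability
$$\frac{\chi_i\exp(v_i-\alpha_ip_i)}{1+\sum_{j\in S_t}\chi_j\exp(v_j-\alpha_jp_j)},$$
and otherwise buys nothing. The agent observes only the purchase.

Let $R_t(S,p)$ be the revenue averaged over the noise and the choice, and let $R_t^*=\sup_{S,p}R_t(S,p)$. The regret of a policy $\pi$ is
$$R^\pi(T)=\sum_{t\in[T]}\mathbb E[R_t^*-R_t(S_t,p_t)].$$
Let $\Theta=\{\theta:\|\theta_v\|_2\le1,\ \|\theta_\alpha\|_2\le1\}$. Call $\theta\in\Theta$ *admissible* at time $t$ if $v_{i,t}(\theta)\ge2c$ and $\alpha_{i,t}(\theta)\ge0$ for all $i$.

**Assumption 1.** All features have norm at most $1$, and $\theta^*$ is admissible at all times.

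**Assumption 2.** The $\zeta_i$ are i.i.d. with a law $F$ on $[-c,c]$.

Assumption 1 strengthens the condition $v_{i,t}\ge0$ of Kim and Oh to $v_{i,t}\ge2c$. Xu and Wang (2026) use a similar buffer. Our upper bounds do not need zero-mean noise, and our lower bounds hold with it.

The agent knows $T$ and $c$. We write $\sigma(u)=1/(1+e^{-u})$ and $\Lambda=\log(2dKT)$. The symbols $O$ and $\lesssim$ hide absolute constants, $\tilde O$ also hides powers of $\Lambda$, and $C$ denotes a sufficiently large absolute constant. Each round has regret at most $2$. Our upper bounds are therefore trivial unless $T\ge256K^2d$, which we assume when proving them.

## 4 Algorithms and Regret Analyses

Both algorithms use two devices.

*Smoothing.* To play a nominal price $p_i\ge-1/T$, the agent posts $(p_i-U_i)^+$, where the $U_i$ are independent and uniform on $[0,1/T]$. Put $\bar c=c+1/T$ and $q(s)=\mathbb P(\zeta_i+U_i\ge s)$. The function $q$ is nonincreasing and $T$-Lipschitz, with $q(-c)=1$ and $q(\bar c)=0$. For independent $\chi_i\sim\mathrm{Bernoulli}(a_i)$, $i\in S$, define
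$$P_i(u,a)=\mathbb E\,\frac{\chi_ie^{u_i}}{1+\sum_{j\in S}\chi_je^{u_j}},\qquad G(p,u,a)=\sum_{i\in S}p_iP_i(u,a).$$
The *nominal revenue* $\bar R_{t,\theta}(S,p)$, defined for all real prices, is $G(p,u,a)$ at $u_i=v_i(\theta)-\alpha_i(\theta)p_i$ and $a_i=q(p_i-v_i(\theta))$.

*Forecasters.* A forecaster runs exponential weights with square loss over a finite set of experts (Lemma 6). Its current weights are denoted by $\mu$. Unless stated otherwise, the experts form a $1/(KT^2)$-net $\mathcal N$ of $\Theta$, with $\log|\mathcal N|\lesssim d\Lambda$.

### 4.1 Optimistic Assortment-selection with Inverse-Gap Pricing: `OA-IGP`

Suppose $F$ is known. Set
$$\rho=\sqrt T+c^{2/7}T^{4/7},\qquad \Delta^2=\frac{\sqrt d}{K\rho},\qquad \beta=Cd\Lambda^2,\qquad B=CK\sqrt d\,\rho\Lambda.$$
Then $1/T\le\Delta\le1/(4K)$. Let $[s^\circ,s^\circ+L]\subseteq[-c,\bar c]$ be a shortest interval on which $q$ drops by $\Delta$. There are $\lfloor1/\Delta\rfloor$ non-overlapping intervals with this drop, so
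$$\Delta/T\le L\le4\bar c\Delta\le\bar c,\qquad |q(s)-q(s')|\le\Delta\ \text{ whenever } |s-s'|\le L.\tag{1}$$

**Test rounds.** Each test $k$ produces a matrix $A_k$ and an estimate $\theta_k$. Let $\Theta_t$ be the set of currently admissible $\theta$ with $\sum_{\text{tests }k<t}\|A_k(\theta-\theta_k)\|^2\le\beta$. Let $[\underline v_i,\overline v_i]$ and $[\underline\alpha_i,\overline\alpha_i]$ be the ranges of $v_i(\cdot)$ and $\alpha_i(\cdot)$ over $\Theta_t$. Arm $i$ is *uncertain* if
$$\overline v_i-\underline v_i>L\qquad\text{or}\qquad\underline v_i(\overline\alpha_i-\underline\alpha_i)>\Delta.$$
To test it, put $W=\max\{\overline v_i-\underline v_i,L\}$ and offer it alone at a price drawn from $\nu$, the equal mixture of the uniform laws on
$$\{0\}\cup\{2^{-k}:1\le k\le\lceil\log_2T\rceil\}\qquad\text{and}\qquad[\underline v_i+s^\circ,\ \underline v_i+s^\circ+2W].$$
A test forecaster predicts the purchase indicator, using the expert predictions $D_\theta(p)=q(p-v_i(\theta))\,\sigma(v_i(\theta)-\alpha_i(\theta)p)$. With $\hat D=\mathbb E_{\vartheta\sim\mu}D_\vartheta$, record
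$$\theta_t\in\arg\min_{\theta\in\Theta_t}\mathbb E_\nu(D_\theta-\hat D)^2,\qquad A_t\theta=\Big(\tfrac\Delta W\,v_i(\theta),\ \underline v_i\,\alpha_i(\theta)\Big).$$

**Selling rounds.** Each selling round $s$ produces an affine function $V_s$ and a number $\hat V_s$. Let
$$\mathcal C_t=\Big\{\theta\in\Theta_t:\sum_{\text{selling }s<t}|V_s(\theta)-\hat V_s|\le B\Big\}.$$
Choose $(\tilde\theta_t,S_t,\tilde p)$ to maximize $\bar R_{t,\theta}(S,p)$ over $\theta\in\mathcal C_t$, $|S|\le K$ and real $p$. By Lemma 1, we may take the offsets $s_i=\tilde p_i-v_i(\tilde\theta_t)$ to satisfy $s_i\ge-c$ and $q(s_i)>0$. With the derivatives of $G$ evaluated at this point, put
$$b_i=\partial_{p_i}G-\alpha_i(\tilde\theta_t)\,\partial_{u_i}G,\qquad h_i(z)=b_iz+\partial_{a_i}G\cdot\big(q(s_i+z)-q(s_i)\big),$$
$$\psi_t=\sum_{i\in S_t}\big[(b_i+\partial_{u_i}G)\,x_i\,;\,-\tilde p_i\,\partial_{u_i}G\,w_i\big],\qquad V_t(\theta)=\bar R_{t,\tilde\theta_t}(S_t,\tilde p)+\psi_t^\top(\theta-\tilde\theta_t).$$
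Let $\tau_i(\theta)$ be $v_i(\theta)-v_i(\tilde\theta_t)$ clipped to $[-L,L]$. A revenue forecaster predicts the revenue at prices $\tilde p+y$, for $y\in[-L,L]^{S_t}$, using
$$f_{t,\theta}(y)=V_t(\theta)+\sum_{i\in S_t}h_i\big(y_i-\tau_i(\theta)\big).\tag{2}$$
The first term is the value of the assortment when each price is aligned with its valuation. The sum is the effect of misalignment.

For a function $\hat g$ on a set of at most $m$ points, with maximizer $\hat y$, the *inverse-gap law* puts mass $1/(m+\gamma(\hat g(\hat y)-\hat g(y)))$ on each $y\ne\hat y$ and the rest on $\hat y$. Set
$$m=\big\lceil(L^2T/(K^3d))^{1/3}\big\rceil,\qquad\gamma=\sqrt{mT/(Kd)}.$$
Let $\nu_i$ be the inverse-gap law of $\mathbb E_{\vartheta\sim\mu}h_i(\cdot-\tau_i(\vartheta))$ on the grid $\{-L+2Lk/m:0\le k<m\}$, and let $\nu=\bigotimes_i\nu_i$.

> **Algorithm 1** (`OA-IGP`). For $t=1,\dots,T$:
>
> 1. If some arm is uncertain, test it, record $(A_t,\theta_t)$, and update the test forecaster.
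> 2. Otherwise compute $(\tilde\theta_t,S_t,\tilde p)$, draw $y\sim\nu$, and offer $S_t$ at nominal prices $\tilde p+y$. Record $V_t$ and $\hat V_t=\mathbb E_\nu\hat f_t$, where $\hat f_t=\mathbb E_{\vartheta\sim\mu}f_{t,\vartheta}$. Then update the revenue forecaster.
>
> If a confidence set is ever empty, offer nothing thereafter.

### 4.2 Regret Analysis of Algorithm 1 (`OA-IGP`)

**Theorem 1.** Under Assumptions 1 and 2, for every known law $F$, Algorithm 1 satisfies
$$R^\pi(T)=\tilde O\Big(d^{3/2}K\big(\sqrt T+c^{2/7}T^{4/7}\big)\Big).$$

*Proof sketch.* Appendix A.1 contains the complete proof. There are $\tilde O(d^2/\Delta^2)$ tests. In the other rounds, all plausible parameters give activation probabilities within $\Delta$ of each other, even if $F$ has atoms. Hence (2) is accurate to $O(K^2\Delta^2)$. Since (2) is additive, the price search involves $Km$ candidates rather than $m^K$, and it loses at most $B$ in total. Optimism over the affine functions $V_t$ then costs $\tilde O(dB)$. ∎

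The parameter of Kim and Oh satisfies $1/\kappa\ge K^2$. Our first term is thus no larger than theirs, and our second replaces their linear term. The second term disappears when censoring is revealed.

**Theorem 2.** In the setting of Theorem 1, suppose the agent also observes which offered arms were active. Then a variant of Algorithm 1 has regret $\tilde O(d^{3/2}K\sqrt T)$.

The variant and its analysis are in Appendix A.2.

### 4.3 UCB-based Assortment-selection with Debiasing and Thinning: `UCBA-DT`

Now suppose $F$ is unknown. Substitution creates two difficulties. The sales of an arm depend on the unknown activation probabilities of the others, which we handle by a classical one-step bias correction. An arm that is active more often than planned can also lower revenue, so we withhold arms at random.

Put $\epsilon=T^{-1/3}$ and $\Gamma=CdK^8\Lambda/\epsilon$. Put $r(0)=1$ and $r(n)=CK^3(\sqrt{\Lambda/n}+\Gamma/n+\epsilon)$. Tests are run as before, with the following changes:
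$$L=\Delta=\epsilon,\quad\nu=\mathrm{Unif}\{0,\underline v_i/2\},\quad D_\theta(p)=\sigma(v_i(\theta)-\alpha_i(\theta)p),\quad A_t\theta=(v_i(\theta),\underline v_i\alpha_i(\theta)).$$

The *levels* are the integers $j\ge0$ with $s_j:=-c+j\epsilon\le\bar c$. Write $p_{i,j}=\underline v_i+s_j$ and $\hat u_i(p)=\underline v_i-\underline\alpha_ip$. Each level $j\ge1$ holds $n_j$ records. It is *open* if $n_j<\epsilon^{-2}$, and *closed* otherwise. Its index $\overline q_j$ is the mean record plus $r(n_j)$, clipped to $[0,1]$. We set $\overline q_j=1$ if $j=0$ or $n_j=0$.

A choice forecaster has experts $(\vartheta,\tilde q)$. Here $\vartheta\in\mathcal N$, and $\tilde q$ is a nonincreasing, right-continuous step function with values in $\epsilon\mathbb Z\cap[0,1]$ and jumps in $T^{-2}\mathbb Z\cap[-1,1]$. Such an expert proposes activation probabilities $\tilde a_i=\tilde q(p_i-v_i(\vartheta))$. It predicts $P_i(\hat u,\tilde a)$ for the purchase indicator of a uniformly drawn offered arm $i$. Let $\hat a=\mathbb E_\mu\tilde a$, and let $J=\partial P/\partial a$ be the Jacobian on the offered set.

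> **Algorithm 2** (`UCBA-DT`). In each round, test an uncertain arm if there is one. Otherwise:
>
> 1. Choose $S$ with $|S|\le K$ and levels $j(i)$ to maximize $G$ at prices $p_{i,j(i)}$, utilities $\hat u_i(p_{i,j(i)})$ and activation probabilities $\overline q_{j(i)}$.
> 2. Give arm $i$ the nominal price $p_{i,j(i)-1}$ if its level is closed, and $p_{i,j(i)}$ otherwise. Evaluate $\hat u$ and $\hat a$ at these prices.
> 3. Keep each $i\in S$ independently with probability $k_i=\min\{1,\overline q_{j(i)}/\hat a_i\}$, where $k_i=1$ if $\hat a_i=0$. Offer the resulting set $S_t$.
> 4. From the purchase vector $Y\in\{0,1\}^{S_t}$, compute $Z=\hat a+J(\hat u,\hat a)^{-1}(Y-P(\hat u,\hat a))$. For each open level assigned to an offered arm, record $Z_i$ for the first such arm. Update the forecaster.

### 4.4 Regret Analysis of Algorithm 2 (`UCBA-DT`)

**Theorem 3.** Under Assumptions 1 and 2, for every unknown law $F$, Algorithm 2 satisfies $R^\pi(T)=\tilde O(\mathrm{poly}(d,K)\,T^{2/3})$.

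*Proof sketch.* Appendix A.3 contains the complete proof. The matrix $J$ is diagonally dominant, so accurate purchase forecasts give accurate activation probabilities. The bias of a record is quadratic in their error. Up to factors in $d$ and $K$, the total bias at each level is then $\tilde O(T^{1/3})$, and there are $O(T^{1/3})$ levels. ∎

## 5 Regret Lower Bounds

**Theorem 4.** Let $N=d=1$, let all features equal $1$, and let $c\le1/20$. The following hold under Assumptions 1 and 2, with zero-mean noise.

**(a)** If $c\ge T^{-1/4}$, there is a law $F$ such that every policy, even one that knows $F$, has regret $\Omega(c^{2/7}T^{4/7})$ for some $\theta^*$.

**(b)** For $c=1/20$, there is a single law $F$ with bounded density such that, for every large $T$, every policy has regret $\Omega(T^{4/7}/\log^2T)$ for some $\theta^*$.

**(c)** If $c\ge T^{-1/2}$, every policy has regret $\Omega(c^{1/3}T^{2/3})$ for some $F$, even if it knows $\theta^*$.

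*Proof sketch.* Appendix A.4 contains the complete proof. For (a), add a narrow bump to a triangular law. Then shift $v$ and $\alpha$ together so that the smooth part of demand is unchanged at the optimal price. This moves the bump. Any price that misses it yields information at most proportional to its regret. ∎

Theorems 2 and 4(b) separate observed from hidden censoring within one fixed two-parameter family.

## 6 Dependence in Activation Function

Kim and Oh do not assume that the noise is independent across arms. At that level of generality, their linear term is necessary.

**Theorem 5.** Let $N=K=2$, $d=1$ and $0<c\le1/20$. There are constant features and a parameter $\theta^*$ satisfying Assumption 1 such that every policy, even one that knows $\theta^*$, has regret at least $cT/16$ for some zero-mean law on $[-c,c]^2$.

The proof is in Appendix A.5.

## 7 Conclusion

With noisy thresholds, hidden censoring raises the regret exponent for known laws from at most $1/2$ to $4/7$. An unknown law raises it to $2/3$, and unknown dependence raises it to $1$.

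These results are statistical: our algorithms use exponentially large expert sets and exact optimization. We have not determined the best dependence on $d$ and $K$, or on $c$ when the law is unknown. We also leave open whether the buffer $v_{i,t}\ge2c$ can be removed from the upper bounds.

## A Appendix

### A.1 Proof of Theorem 1

**Lemma 1.**

(a) $G$ is affine in each $a_i$. When all $|p_i|\le4$, its first and second partial derivatives are $O(1)$, and $\sum_i(|\partial_{p_i}G|+|\partial_{u_i}G|)\lesssim1$. The same holds for each $P_j$.

(b) If $a\le a'$ coordinatewise, then $G(p,u,a)$ is at most $G(p,u,a')$ restricted to some subset of $S$.

(c) At nominal prices in $[-1/T,4]$, the arms are active independently with probabilities $q(p_i-v_i)$. Each purchase probability, and the expected revenue, is within $O(1/T)$ of its nominal value.

(d) For admissible $\theta$, the function $\bar R_{t,\theta}$ has a maximizer with $p_i\ge v_i(\theta)-c$ and $q(p_i-v_i(\theta))>0$ for all $i\in S$. At any such maximizer, $\partial_{a_i}G\ge0$. Moreover, $R_t^*\le\max\bar R_{t,\theta^*}$.

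*Proof.* Let $P_i^\chi$ and $G^\chi$ denote the values conditional on $\chi$. Then $\partial_{p_i}G^\chi=P_i^\chi$ and $\partial_{u_i}G^\chi=P_i^\chi(p_i-G^\chi)$. A derivative in $a_i$ is a difference of two conditional expectations. This gives (a), since $P_j$ is $G$ at a coordinate price vector.

For (b), keep arm $i$ independently with probability $a_i/a_i'$, where $0/0=0$. The average value of the resulting subset under $a'$ is $G(p,u,a)$.

For (c), since $v_i+\zeta_i\ge0$, arm $i$ is active exactly when $p_i-U_i\le v_i+\zeta_i$. Posted and nominal prices differ by at most $1/T$, so the conditional derivative bounds apply.

For (d), removing all arms with negative prices cannot lower revenue. Next, raise any price in $[0,v_i(\theta)-c)$ to $v_i(\theta)-c$. The arm remains active, and along the way $G^\chi$ has derivative $P_i^\chi(1-\alpha_i(\theta)(p_i-G^\chi))\ge0$. Arms that are never active can be removed. Compactness now gives the required maximizer. If $\partial_{a_i}G<0$ there, removing arm $i$ would increase revenue. The last claim follows from (b), because $\mathbb P(\zeta_i\ge s)\le q(s)$. ∎

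**Lemma 2.** With probability at least $1-2/T^2$, we have $\theta^*\in\Theta_t$ for all $t$. The number of tests is $\tilde O(d^2/\Delta^2)$.

*Proof.* We first show that, in a test round, all $\theta,\theta'\in\Theta_t$ satisfy
$$\|A_t(\theta-\theta')\|^2\lesssim E^2,\qquad\text{where } E^2:=\Lambda\,\mathbb E_\nu(D_\theta-D_{\theta'})^2+T^{-2}.\tag{3}$$
Let $(v,\alpha)$ and $(v',\alpha')$ be their values on the tested arm, with $v\ge v'$. Price $0$ is uncensored, and the derivative of $\sigma$ is bounded below on $[-4,1]$. Hence $v-v'\lesssim E$.

If $v'\ge2/T$, some dyadic test price $p$ lies in $(v'/4,v'/2]$. It is uncensored under both parameters because $v'\ge2c$. Thus $|v-v'-p(\alpha-\alpha')|\lesssim E$, and so
$$\underline v_i|\alpha-\alpha'|\le v'|\alpha-\alpha'|\lesssim E.$$
This is also true, trivially, if $v'<2/T$.

On the test interval, write
$$D_\theta-D_{\theta'}=\big(q(p-v)-q(p-v')\big)\sigma(v-\alpha p)+q(p-v')\big(\sigma(v-\alpha p)-\sigma(v'-\alpha'p)\big).$$
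The last term vanishes unless $p\le v'+\bar c\le2v'+1/T$, so it is $O(E)$. The average of $q(p-v)-q(p-v')$ over the interval is therefore $O(E)$.

This difference equals $\mathbb P(z+v'<p\le z+v)$, where $z=\zeta_i+U_i$. With probability $\Delta$ we have $z\in[s^\circ,s^\circ+L]$, and then $(z+v',z+v]$ lies in the test interval. So the average is at least $\Delta(v-v')/(2W)$. This proves (3).

By Lemma 1(c), the net point nearest to $\theta^*$ has prediction error $O(1/T)$. Lemma 6 and Jensen's inequality give $\sum_{\text{tests}}\mathbb E_\nu(\hat D-D_{\theta^*})^2\lesssim d\Lambda$. While $\theta^*\in\Theta_t$, the choice of $\theta_t$ gives
$$\mathbb E_\nu(D_{\theta_t}-D_{\theta^*})^2\le4\,\mathbb E_\nu(\hat D-D_{\theta^*})^2.$$
By (3) and induction, $\sum_k\|A_k(\theta^*-\theta_k)\|^2\le\beta$ at all times.

To count the tests, let $H_t=I+\sum_{\text{tests }k<t}A_k^\top A_k$. Any $\theta,\theta'\in\Theta_t$ satisfy $\|\theta-\theta'\|_{H_t}^2\le8+4\beta$. In a test round, some such pair has $\|A_t(\theta-\theta')\|\ge\Delta$. Each test therefore multiplies $\det H_t$ by at least $1+\Delta^2/(8+4\beta)$. By (1), $\|A_t\|\le T$, so $\det H_t\le(1+T^3)^{2d}$. The count follows. ∎

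From now on we work on the event of Lemma 2. Put $\xi=K^2\Delta^2$, so that $1/T\lesssim\xi\le K\sqrt{d/T}$. Write $\tau_i^*=\tau_i(\theta^*)$.

**Lemma 3.** In a selling round, the expected revenue given $y\in[-L,L]^{S_t}$ is $f_{t,\theta^*}(y)+O(\xi)$. Moreover, $h_i(z)\le C\Delta^2$ for $|z|\le2L$, and $h_i(z)\ge b_iz$ for $z\le0$.

*Proof.* The nominal prices lie in $[c-L,4]\subseteq[-1/T,4]$, so Lemma 1(c) applies. No arm is uncertain. Hence $\tau_i^*=v_i-v_i(\tilde\theta_t)$, and $\delta_i:=\alpha_i-\alpha_i(\tilde\theta_t)$ satisfies $\underline v_i|\delta_i|\le\Delta$ and $|\delta_i|\le1$. Since $\bar c\le\underline v_i+1/T$ and $\tilde p_i\le\underline v_i+L+\bar c$, (1) gives
$$\tilde p_i|\delta_i|\lesssim\Delta,\qquad|y_i\delta_i|\le4\bar c\Delta|\delta_i|\lesssim\Delta^2.$$

Passing from $(\tilde\theta_t,\tilde p)$ to $(\theta^*,\tilde p+y)$ changes the arguments $p_i$, $u_i$ and $a_i$ of $G$ by
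$$y_i,\qquad\tau_i^*-\tilde p_i\delta_i-\alpha_i(\tilde\theta_t)y_i+O(\Delta^2),\qquad q(s_i+y_i-\tau_i^*)-q(s_i),$$
respectively. Each change is $O(\Delta)$ by (1). The first-order Taylor expansion of $G$ is (2), up to an error of $O(K^2\Delta^2)$ by Lemma 1(a). No derivative of $q$ is used.

The same expansion shows that moving the single price $\tilde p_i$ by $z$ changes $\bar R_{t,\tilde\theta_t}$ by $h_i(z)+O(\Delta^2)$. This change is nonpositive because $\tilde p$ is optimal. The last claim follows from $\partial_{a_i}G\ge0$ and the monotonicity of $q$. ∎

Define the *search loss*
$$\ell_t=V_t(\theta^*)-\mathbb E_\nu f_{t,\theta^*}=-\sum_{i\in S_t}\mathbb E_{\nu_i}h_i(y_i-\tau_i^*).$$
Lemma 3 gives $\ell_t\ge-C\xi$.

**Lemma 4.** Except on a further event of probability $2/T^2$, sums over any initial segment of selling rounds satisfy $\sum_t\ell_t\lesssim K\sqrt d\,\rho\Lambda$ and $\sum_t|V_t(\theta^*)-\hat V_t|\le B$.

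*Proof.* We have $\|\psi_t\|\lesssim1$, $|h_i|\lesssim\Delta$ on $[-2L,2L]$, and $K\Delta\le1$. So the predictions (2) are bounded by an absolute constant. They are also $O(KT)$-Lipschitz in $\theta$. By Lemmas 3 and 6,
$$\sum_t\mathbb E_\nu(\hat f_t-f_{t,\theta^*})^2\lesssim d\Lambda+T\xi^2\lesssim K^2d\Lambda.\tag{4}$$

Let $g_i=h_i(\cdot-\tau_i^*)$, and let $\hat g_i$ be the function defining $\nu_i$. Some grid point lies in $[\tau_i^*-2L/m,\tau_i^*]$, and $g_i\ge-2|b_i|L/m$ there by Lemma 3. Add the two inequalities of Lemma 7, applied to $g_i-\mathbb E_{\nu_i}(g_i-\hat g_i)$. This gives
$$-\mathbb E_{\nu_i}g_i\le2|b_i|L/m+2m/\gamma+2\gamma\operatorname{Var}_{\nu_i}(g_i-\hat g_i).$$
When $m=1$, the last two terms can be omitted.

The coordinates are independent under $\nu$, so these variances sum to $\operatorname{Var}_\nu(f_{t,\theta^*}-\hat f_t)$. Also $\sum_i|b_i|\lesssim1$. By (4) and the choices of $\gamma$ and $m$,
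$$\sum_t\ell_t\lesssim\frac{TL}m+\mathbf 1(m\ge2)\,\Lambda K^{3/2}\sqrt{mdT}\lesssim\Lambda K(Ld)^{1/3}T^{2/3}.$$
Now $L\le4\bar c\,d^{1/4}\rho^{-1/2}$ and $\bar c^{1/3}T^{2/3}\le\rho^{7/6}$, which proves the first claim. For the second,
$$|V_t(\theta^*)-\hat V_t|\le\ell_t+2C\xi+|\mathbb E_\nu(\hat f_t-f_{t,\theta^*})|.$$
Sum this using $T\xi\le K\sqrt{dT}$, Cauchy–Schwarz and (4). ∎

By induction, Lemma 4 gives $\theta^*\in\mathcal C_t$ for all $t$. Lemma 1(d) then gives $R_t^*\le V_t(\tilde\theta_t)$. By Lemma 3, the conditional expected regret of a selling round is at most
$$\psi_t^\top(\tilde\theta_t-\theta^*)+\ell_t+O(\xi).$$
Both $\tilde\theta_t$ and $\theta^*$ lie in $\mathcal C_t$, so $\sum_{s<t}|\psi_s^\top(\tilde\theta_t-\theta^*)|\le2B$. By Lemma 8, the selling rounds cost $O(dB\Lambda)$. The tests cost $\tilde O(d^2/\Delta^2)$, and the failure events cost $O(1)$. Each is $\tilde O(d^{3/2}K\rho)$. ∎

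### A.2 Proof of Theorem 2

Run Algorithm 1 with $\rho=\sqrt T$, changing only the laws $\nu_i$. Lemmas 2 and 3 and inequality (4) are unaffected. It therefore suffices to prove $\sum_t\ell_t\lesssim\Lambda K\sqrt{dT}$.

A third forecaster predicts the activation indicator of a uniformly drawn $i\in S_t$, using $q(s_i+y_i-\tau_i(\vartheta))$. With its weights $\mu$, put
$$g_{i,\theta}(y)=b_iy+\partial_{a_i}G\cdot\big(q(s_i+y-\tau_i(\theta))-q(s_i)\big),\qquad\hat g_i=\mathbb E_\mu g_{i,\vartheta},\qquad M_i=\max_{[-L,L]}\hat g_i.$$
Let $\mathcal Y_i$ contain $-L$ and a maximizer of $\hat g_i$. If $b_i>0$, also include the points $(M_i+2^{-k})/b_i$ for $0\le k\le\lceil\log_2T\rceil$, clipped to $[-L,L]$. Let $\nu_i$ be the inverse-gap law of $\hat g_i$ on $\mathcal Y_i$, with $m=|\mathcal Y_i|\lesssim\Lambda$ and $\gamma=\sqrt{T/d}$.

Write $g_i=g_{i,\theta^*}$ and $e_i=\mathbb E_{\nu_i}(g_i-\hat g_i)^2$. Lemma 6 gives $\sum_t\sum_ie_i\lesssim Kd\Lambda$ with probability at least $1-2/T^2$.

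Let $X=b_i\tau_i^*-M_i$, which is $O(1)$. For $y\le\tau_i^*$ we have $g_i(y)\ge b_iy$. If $b_i\le0$, this gives $g_i(-L)\ge M_i+X$. If $b_i>0$ and $X\ge1/T$, take the largest listed $2^{-k}\le X$. Its point in $\mathcal Y_i$ is at most $\tau_i^*$, and $g_i-M_i\ge2^{-k}\gtrsim X$ there. In every case,
$$X\lesssim\big(\max_{\mathcal Y_i}g_i-M_i\big)^++1/T.$$
Arm $i$ contributes $X+M_i-\mathbb E_{\nu_i}g_i$ to $\ell_t$. By Lemma 7, this is at most a constant times $\Lambda/\gamma+\gamma e_i+1/T$. Summing over arms and rounds proves the claim. ∎

### A.3 Proof of Theorem 3

In this proof, $O^*$ hides powers of $d$, $K$ and $\Lambda$.

*Tests.* While $\theta^*\in\Theta_t$, both test prices are uncensored, and the values of $D_\theta$ at these two prices give (3) directly. The proof of Lemma 2 therefore applies, and there are $O^*(T^{2/3})$ tests. In a selling round, $\hat u_i(p_{i,j})$ is within $O(\epsilon)$ of the true utility. With $q_j=q(-c+j\epsilon)$, the true activation probability at $p_{i,j}$ lies in $[q_j,q_{j-1}]$.

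*Inverting the choice model.* The off-diagonal entries of $J$ are nonpositive. With $Q=1+\sum_{j\ne i}\chi_je^{\hat u_j}$, the sum of column $i$ is
$$\mathbb E\big[Q^{-1}-(Q+e^{\hat u_i})^{-1}\big]\gtrsim K^{-2}.$$
Hence
$$\|Jz\|_1\ge\sum_i|z_i|\Big(J_{ii}-\sum_{j\ne i}|J_{ji}|\Big)\gtrsim K^{-2}\|z\|_1.$$
The same holds for the average of $J$ along a segment, so
$$\|a-a'\|_1\lesssim K^2\|P(\hat u,a)-P(\hat u,a')\|_1.\tag{5}$$

Let $a$ denote the true activation probabilities. The logarithm of the number of experts is $O((d+1/\epsilon)\Lambda)$. Since $q$ is $T$-Lipschitz, one expert always has $|\tilde a_i-a_i|\lesssim\epsilon$, and hence prediction error $O(K\epsilon)$. Apply Lemma 6, treating the choice of $S_t$ as part of the past. With (5) and Jensen's inequality, we obtain
$$\sum_t\|\hat a-a\|_1^2\lesssim K^6\big(TK^2\epsilon^2+(d+1/\epsilon)\Lambda\big),\tag{6}$$
where the norms are taken over $S_t$. The left side is therefore at most $\Gamma$.

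*Confidence bounds.* We have $|Z_i|\lesssim K^2$. Taylor expansion of $P(\hat u,\cdot)$ at $\hat a$ gives
$$\big|\mathbb E[Z_i\mid\text{past},S_t]-a_i\big|\lesssim K^3\big(\epsilon+\|\hat a-a\|_1^2\big).$$
Use (6), Azuma's inequality for the records of each level, and a union bound over levels and record counts. With probability $1-O(T^{-2})$, at all times and for all levels,
$$q_j\le\overline q_j\le q_{j-1}+2r(n_j).\tag{7}$$

*Regret.* Round the optimal offsets of Lemma 1(d) down to levels. By (7) and Lemma 1(a,b), the maximum in Step 1 is at least $R_t^*-O(\epsilon)$. Step 2 changes prices and utilities by $O(\epsilon)$. After Step 3, arm $i$ is offered and active with probability $k_ia_i$, independently across arms.

If $k_i<1$, then $\overline q_{j(i)}=k_i\hat a_i$. If $k_i=1$, then $\hat a_i\le\overline q_{j(i)}$. In both cases,
$$|k_ia_i-\overline q_{j(i)}|\le k_i\big(|a_i-\hat a_i|+(\overline q_{j(i)}-a_i)^+\big).$$
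The factor $k_i$ is the probability that $i\in S_t$. By Lemma 1(a,c), the regret of the selling rounds is thus at most a constant times
$$T\epsilon+\mathbb E\sum_t\sum_{i\in S_t}\big(|a_i-\hat a_i|+(\overline q_{j(i)}-a_i)^+\big).$$
The failure events contribute $O(K)$. By (6), the first summands total at most $\sqrt{T\Gamma}=O^*(T^{2/3})$.

The second summand vanishes at level $0$. At a closed level $j$, the lowered price gives $a_i\ge q_{j-1}$, so it is at most $2r(n_j)=O^*(\epsilon)$. Every round that uses an open level adds a record to it. Open levels therefore contribute at most
$$K\sum_{j\ge1}\ \sum_{0\le n<\epsilon^{-2}}\big(q_{j-1}-q_j+2r(n)\big)=O^*(\epsilon^{-2}),$$
because $\sum_j(q_{j-1}-q_j)\le1$ and there are $O(1/\epsilon)$ levels. ∎

### A.4 Proof of Theorem 4

With one arm, an instance is a demand curve, and offering nothing is equivalent to posting price $3$. Let $\mathrm{kl}$ denote the Bernoulli relative entropy.

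**Lemma 5.** Let $D_0,\dots,D_m:[0,\infty)\to[0,3/4]$ vanish above $2$, where $m\ge8$. Put $r^*=\sup_ppD_0(p)$ and $g(p)=r^*-pD_0(p)$. Suppose there are disjoint intervals $I_j$ and numbers $C_0\ge1$, $\epsilon\in(0,1]$ and $\omega\ge0$ such that, for all $j\ge1$ and all $p$:

1. $\mathrm{kl}(D_0(p),D_j(p))\le\omega g(p)+C_0\epsilon^2\mathbf 1(p\in I_j)$;
2. $\sup_ppD_j(p)\ge r^*+\epsilon/C_0$;
3. each of $\omega/\epsilon$, $\omega\epsilon T$ and $\epsilon^2T/m$ is at most $1/(72C_0)$.

Then every policy has regret at least $\epsilon T/(8C_0)$ under some $D_j$ with $j\ge1$.

*Proof.* Condition 1 and Pinsker's inequality give
$$p|D_j(p)-D_0(p)|\le g(p)/2+\omega+2C_0\epsilon\,\mathbf 1(p\in I_j).$$
So under $D_j$, the regret of price $p$ is at least $\epsilon/(2C_0)$ outside $I_j$, and at least $g(p)/2-2C_0\epsilon$ everywhere.

Stop the process when $\sum_tg(p_t)$ first reaches $6C_0\epsilon T$, or at time $T$. Let $n_j$ count the prices in $I_j$ up to this time. Some $j$ has $\mathbb E_0n_j\le T/m$, and hence $\mathbb P_0(n_j\le T/2)\ge3/4$. By the chain rule, the relative entropy between the stopped histories is at most
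$$\omega(6C_0\epsilon T+2)+C_0\epsilon^2T/m\le1/8.$$
Thus $\mathbb P_j(n_j\le T/2)\ge1/2$. On this event, either the stopping level is reached and the regret is at least $C_0\epsilon T$, or at least $T/2$ prices miss $I_j$ and the regret is at least $\epsilon T/(4C_0)$. ∎

All three constructions use the bump
$$b_{s,\epsilon}(z)=\frac\epsilon{30}\sin\Big(\frac{2\pi(z-s)}\epsilon\Big)\mathbf 1(s\le z\le s+\epsilon).$$
It is $1/4$-Lipschitz and has integral zero. Adding it to a survival function, on an interval where the density is at least $1/2$, gives a survival function with the same mean and support.

**Part (a).** *The reference curve.* Let $q_0$ be the survival function of the triangular density $(c-|s|)^+/c^2$. Fix $\alpha_0\in[1/4,1/2]$ and put
$$D_0(p)=q_0(p-\tfrac12)\,\sigma(\tfrac12-\alpha_0p).$$
The function $\log(pD_0(p))$ is concave. On $(\frac12-c,\frac12+c)$ it is $c^{-2}$-strongly concave, since $(\log q_0)''\le-c^{-2}$.

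On that interval, the derivative of $\log(p\,\sigma(\frac12-\alpha_0p))$ lies in $[1,3]$. The hazard rate of $q_0$ on $[-c,0]$ is $(s+c)/(c^2q_0(s))$, which rises from $0$ to $2/c$. The optimal price is therefore $p_0=\frac12+s_0$, with $c^2/2\le s_0+c\le3c^2$. Define
$$\phi(p)=\begin{cases}\min\{(p_0-p)/c^2,\ 1\},&p\le p_0,\\ \min\{(p-p_0)/c^2,\ 1/c\},&p>p_0.\end{cases}$$
Strong concavity gives $pD_0(p)\le r^*e^{-(p-p_0)^2/(2c^2)}$ for $p\ge\frac12-c$. Revenue is increasing below $\frac12-c$, and $r^*\gtrsim1$. Hence
$$g(p)\gtrsim c^2\phi(p)^2\qquad\text{for all }p.\tag{8}$$

*Confounded alternatives.* Let $\delta\ge0$ be at most a small constant times $c^2$. We have $0\le q_0(s_0-\delta)-q_0(s_0)\le3\delta$. So there is $\alpha_\delta=\alpha_0+O(\delta)$ in $[0,1]$ for which
$$\bar D_\delta(p)=q_0(p-\tfrac12-\delta)\,\sigma(\tfrac12+\delta-\alpha_\delta p)$$
equals $D_0$ at $p_0$. We claim that, with $0/0=0$,
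$$(\bar D_\delta-D_0)^2/\bar D_\delta\lesssim\delta^2\phi^2.\tag{9}$$

For $p\le\frac12$, the denominator is bounded below. The difference $\bar D_\delta-D_0$ vanishes at $p_0$ and has derivative $O(\delta/c^2)$, because $q_0'$ is $c^{-2}$-Lipschitz and bounded by $1/c$. For $p\le p_0$ the difference is also $O(\delta)$, because $|q_0'|\le3$ to the left of $s_0$. This proves (9) for $p\le\frac12$.

For $p>\frac12$, we have $\phi\ge1/(2c)$ and $D_0\lesssim\bar D_\delta$. The left side of (9) is then $O\big((\sqrt{\bar D_\delta}-\sqrt{D_0})^2\big)$. This is $O(\delta^2/c^2)$, because $\sqrt{q_0}$ is $(1/c)$-Lipschitz. So (9) holds everywhere.

*The hard instances.* For a small absolute constant $\eta>0$, set
$$\epsilon=\eta\,c^{2/7}T^{-3/7},\qquad m=\lceil8(c^4T)^{1/7}\rceil.$$
Since $c^4T\ge1$,
$$m\epsilon\le9\eta c^2,\qquad(m\epsilon/c)^2\le81\eta\epsilon,\qquad(m\epsilon/c)^2\epsilon T\le81\eta^3,\qquad\epsilon^2T/m\le\eta^2.\tag{10}$$
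Let $F$ have survival function $q_0+b_{s_0,\epsilon}$. Instance $j\in[m]$ uses this same law, with $\theta^*=(\frac12+j\epsilon,\alpha_{j\epsilon})$. Its demand $D_j$ equals $\bar D_{j\epsilon}$ outside $I_j=[p_0+j\epsilon,\,p_0+(j+1)\epsilon)$. On $I_j$, the two differ by $O(\epsilon)$ and are bounded below.

We have $\mathrm{kl}(D_0,D_j)\le4(D_j-D_0)^2/D_j$. So (8) and (9) give condition 1 with $\omega=C(m\epsilon/c)^2$ and an absolute $C_0$.

At $p=p_0+(j+\frac14)\epsilon$, both $g(p)$ and $|\bar D_{j\epsilon}(p)-D_0(p)|$ are $O((m\epsilon/c)^2)$. The first bound uses $g'(p_0)=0$ and $|g''|\lesssim c^{-2}$. The bump adds at least $\epsilon/150$ to the revenue at this price. For small $\eta$, (10) gives conditions 2 and 3. Lemma 5 yields regret $\Omega(\epsilon T)$.

**Part (b).** Fix $c=1/20$. By the first-order condition, $s_0$ is continuous and strictly decreasing in $\alpha_0$. Its range is thus a nondegenerate interval $[\underline s,\overline s]$. For a large fixed $l_0$, put $z_l=\underline s+1/l$, and let $F$ have survival function
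$$q_0+\sum_{l\ge l_0}b_{z_l,2^{-l}}.$$
The bumps are disjoint, so $F$ has bounded density and mean zero.

Given a large $T$, take $m=\lceil8T^{1/7}\rceil$, and choose $\epsilon=2^{-k}$ within a factor of two of $T^{-3/7}/\log^2T$. Choose $\alpha_0$ so that $s_0=z_k$. Use the parameters $(\frac12+j\epsilon,\alpha_{j\epsilon})$ from part (a), and include every bump except the $k$th in the reference curve.

Bump $l\ne k$ has height at most $2^{-l}$ and lies at distance $\Omega(\max\{l^{-2},k^{-2}\})$ from $z_k$. By (8), for large $l_0$ these bumps leave $r^*$ unchanged and alter $g$ by at most a factor of two.

Since $m\epsilon=o(k^{-2})$, they contribute $O(m\epsilon)$ to $D_j-D_0$, and only at prices where $g\gtrsim k^{-4}$ and demand is bounded below. Condition 1 therefore holds with $\omega=Ck^4(m\epsilon)^2$. Condition 2 holds as before, and the three quantities in condition 3 tend to zero. Lemma 5 gives the claim.

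**Part (c).** Take $v=1$ and $\alpha=0$. Let the reference survival function be $(1-c)/(1+s)$ on $[-c,s_1]$ and zero above $s_1$. Choose $s_1\in(0,c)$ so that its integral over $[-c,s_1]$ equals $c$, which makes the mean zero.

Every price in $[1-c,1]$ is optimal, and the density on $[-c,0]$ is at least $1/2$. Put $\epsilon=\eta(c/T)^{1/3}$ and $m=\lfloor c/\epsilon\rfloor$. Instance $j$ adds the bump $b_{-c+(j-1)\epsilon,\,\epsilon}$. For small $\eta$, we have $m\ge8$ and $\epsilon^2T/m\le2\eta^3$. Lemma 5 applies with $\omega=0$. ∎

### A.5 Proof of Theorem 5

Put $\varsigma=\sigma(1)$, $\delta=c/2$ and $z=c\delta/(1-\delta)$. Take $\theta_v=1$, $\theta_\alpha=0$, $v_1=1$ and $v_2=\varsigma-4c\ge1/2$. For an interval $(a,a']\subseteq(0,c/2]$, define the noise as follows.

- With probability $\delta$ the user is *constrained*, and $\zeta=(-c,a')$.
- Otherwise the user is *ordinary*, with $\zeta_1=z$ and $\zeta_2\in\{a,-c\}$.

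Then $\mathbb E\zeta_1=0$. The mean of $\zeta_2$ is negative if an ordinary user has $\zeta_2=a$ with probability $1/2$, and positive if that probability is $1$. Choose the intermediate probability that makes it zero.

The prices $(1+z,\ v_2+a')$ activate only arm 1 for ordinary users and only arm 2 for constrained users. They earn
$$R^\circ=(1-\delta)(1+z)\varsigma+\delta(v_2+a')\sigma(v_2).$$
We show that any action that does not offer arm 2 at a price in $I=(v_2+a,v_2+a']$ earns at most $R^\circ-c/8$.

An active arm 2 has $p_2\le\varsigma-3c$. When both arms are active, the revenue is a convex combination of $p_1\varsigma$ and $p_2$, with weight at least $1/5$ on $p_2$. So if arm 1 is absent or $p_1\notin(1-c,1+z]$, the revenue is at most $(1-c)\varsigma\le R^\circ-c/8$.

Otherwise $p_1\varsigma-p_2\ge2c$ whenever arm 2 is active, and neither type of user yields more than its share of $R^\circ$. There are two cases.

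- If arm 2 is absent or priced above $I$, constrained users buy nothing. This loses at least $\delta/4=c/8$.
- If arm 2 is priced below $I$, it is active for at least half of the ordinary users. This loses at least $(1-\delta)c/5\ge c/8$.

Partition $(0,c/2]$ into $2\cdot3^T$ intervals, and choose $(a,a']$ uniformly among them. Once its random seed is fixed, a policy has fewer than $3^T$ possible histories, and so fewer than $3^T$ possible prices for arm 2. With probability at least $1/2$, none of them lies in $I$. The average regret is therefore at least $cT/16$. ∎

### A.6 Necessary Lemmas

These lemmas are versions of known facts, which we prove in the forms used above. Lemma 6 follows the usual analysis of exponential weights (see Zhang, 2022). Lemma 7 is the inverse-gap argument of Foster and Rakhlin (2020). Lemma 8 is an $\ell_1$ potential bound in the spirit of Liu et al. (2022), proved with the uncertainty weights of He et al. (2022).

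**Lemma 6.** At each step $k$, let the past determine a law $\nu_k$ and functions $f_{k,\vartheta}$, for $\vartheta$ in a finite set $\mathcal N$. A query $z_k\sim\nu_k$ is drawn, followed by an outcome $Y_k$ with conditional mean $f_k^*(z_k)$. Suppose all predictions and outcomes are bounded in absolute value by $B_0$. Put $\eta=1/(32B_0^2)$,
$$\mu_k(\vartheta)\propto\exp\Big(-\eta\sum_{l<k}(f_{l,\vartheta}(z_l)-Y_l)^2\Big),\qquad e_k(\vartheta)=\mathbb E_{\nu_k}(f_{k,\vartheta}-f_k^*)^2.$$
For any fixed $\vartheta^\circ$, with probability at least $1-2/T^2$, for all $n$,
$$\sum_{k\le n}\mathbb E_{\mu_k}e_k\le3\sum_{k\le n}e_k(\vartheta^\circ)+\frac2\eta\log(|\mathcal N|T^4).$$

*Proof.* Let $X_k(\vartheta)=(f_{k,\vartheta}(z_k)-Y_k)^2-(f_k^*(z_k)-Y_k)^2$. Given the past, $\mathbb EX_k=e_k$, $\mathbb EX_k^2\le16B_0^2e_k$ and $|\eta X_k|\le1$. Hence $\mathbb Ee^{-\eta X_k}\le1-\eta e_k/2$ and $\mathbb Ee^{\eta X_k}\le1+3\eta e_k/2$. It follows that
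$$\frac1{|\mathcal N|}\sum_\vartheta\exp\Big(\sum_{k\le n}\big(\tfrac\eta2\mathbb E_{\mu_k}e_k-\eta X_k(\vartheta)\big)\Big)\quad\text{and}\quad\exp\Big(\sum_{k\le n}\big(\eta X_k(\vartheta^\circ)-\tfrac{3\eta}2e_k(\vartheta^\circ)\big)\Big)$$
are nonnegative supermartingales starting at $1$. By Ville's inequality, both stay below $T^2$ with the stated probability. Keep only the term $\vartheta^\circ$ in the first, and multiply the two. ∎

Rounds in which a forecaster is idle are covered by setting its predictions and outcome to zero.

**Lemma 7.** Let $\nu$ be the inverse-gap law of $\hat g$ on a set of at most $m$ points, and let $M=\max\hat g$. For any $g$ on this set, with $e=\mathbb E_\nu(g-\hat g)^2$,
$$\max g-M\le m/\gamma+\gamma e,\qquad M-\mathbb E_\nu g\le m/\gamma+\gamma e.$$

*Proof.* Every point has $1/\nu(y)\le m+\gamma(M-\hat g(y))$. Thus
$$g(y)-\hat g(y)\le\gamma\nu(y)(g(y)-\hat g(y))^2+\frac1{\gamma\nu(y)}\le\gamma e+\frac m\gamma+M-\hat g(y),$$
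which gives the first claim. The second follows from $M-\mathbb E_\nu\hat g\le(m-1)/\gamma$ and $\sqrt e\le1/\gamma+\gamma e$. ∎

**Lemma 8.** Let $\psi_t,\delta_t\in\mathbb R^{2d}$ satisfy $\|\psi_t\|\le B$, $\|\delta_t\|\le3$ and $\sum_{s<t}|\psi_s^\top\delta_t|\le2B$ for all $t\le T$. Then $\sum_t|\psi_t^\top\delta_t|\le40dB\log(T+1)$.

*Proof.* Discard the rounds with $\psi_t=0$. Put $H_1=I$, $n_t=\|\psi_t\|_{H_t^{-1}}$ and $H_{t+1}=H_t+\psi_t\psi_t^\top/(Bn_t)$. For $s<t$ we have $|\psi_s^\top\delta_t|\le n_s\|\delta_t\|_{H_t}$, so
$$\|\delta_t\|_{H_t}^2=\|\delta_t\|^2+\sum_{s<t}\frac{(\psi_s^\top\delta_t)^2}{Bn_s}\le5\|\delta_t\|_{H_t}.$$
Therefore $|\psi_t^\top\delta_t|\le5n_t$.

Next, $\det H_{t+1}=(1+n_t/B)\det H_t$ and $n_t\le B$. Also $\|H_{t+1}\|\le\|H_t\|+\|H_t\|^{1/2}$, so $\|H_t\|\le t^2$. Hence $\sum_tn_t\le2B\log\det H_{T+1}\le8dB\log(T+1)$. ∎
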